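\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,enumerate,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hz}{\hat z}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Manifold Constraint Based Output Feedback for Input-Constrained Nonsmooth Strict-Feedback Systems:\\ Sharp Growth Exponents and Input Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-free output feedback controller is given for unknown strict-feedback systems of order $n$ with unknown input limits and data that need not be differentiable. The reference has H\"older regularity $r\in(0,n]$, and the $i$th equation has regularity $r-i$ when $i<r$. The earlier manifold constraint theorem requires $r=n$. With two parameters tuned to bounds on the plant and the starting state, the controller reaches a preset accuracy $\epsilon$ in a preset time whenever the actuator is sufficient, using an input of order $\epsilon^{1-n/r}$. For $r\geq n-1$ no growth condition is needed. For $r<n-1$ the gains must satisfy a structural condition, and the $i$th drift must grow more slowly than $|x_j|^{(i-r)/(j-1-r)}$ in each $x_j$ with $j>r+1$. None of these exponents can be raised for any deterministic output feedback chosen from such bounds, and the order of the input cannot be lowered. If $r<n$ and the limits stay within a fixed factor of an unknown, large enough level $U$, a start-up test yields the accuracy $\max\{\epsilon,O(U^{-r/(n-r)})\}$, whose order in $U$ is optimal.
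\end{abstract}

\section{Introduction}

\subsection{Motivation}
Mu, Hua, Li, Chen, and Wei \cite{mu} proposed fully actuated manifold constraint control (FAMCC). Their main theorem \cite[Theorem 3]{mu} and its corollaries give preset accuracy in fixed time for an unknown strict-feedback plant with unknown input limits, from the tracking error alone. The $i$th equation must have $n-i$ derivatives, and the reference must have $n$. The authors leave two problems open: removing the differentiability of the model, and avoiding the repeated differentiation in the construction of the manifold. Three issues bear on these problems.

\subsubsection{Model regularity and state acquisition}
$\mathcal{R}oute$ 1: When the chain of states is measured, bounded unmatched disturbances need no derivatives \cite{br14,messineo}. $\mathcal{R}oute$ 2: With the output alone, one can pass to a normal form and estimate the derivatives of the error \cite{mu,dimanidis,chowdhury,trakas}. Strong nonlinearities are allowed, but the normal form of the error needs the full smoothness above. $\mathcal{R}oute$ 3: Input filters avoid differentiation and admit Lipschitz references \cite{irt,schaa}. These designs are global and need no tuning. They require a constant input gain and a nonlinearity that is bounded whenever the output is bounded.

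\subsubsection{Growth of the uncertainties}
Global stabilization by output feedback can fail when the drift grows faster than $|x_n|^{n/(n-1)}$ \cite{mpd}, and global designs impose weighted growth bounds \cite{apa}. For smooth, stabilizable, uniformly observable plants, no such bound is needed if the initial state is confined to a bounded set \cite{tp}. It is shown below that the obstruction returns, even for zero initial state, when the data are rough. Its exponent depends on how rough they are.

\subsubsection{Input constraints and performance guarantee}
The schemes in \cite{berger,trakas} widen the performance boundary by using known input limits. The scheme in \cite{mu} widens it to the current distance from the manifold plus a margin. This needs no knowledge of the limits, but it does not express the resulting accuracy in terms of the actuator level.

\subsection{Contributions}
A single index $r\in(0,n]$ measures the regularity of the plant and the reference. The class of \cite{mu} is contained in the case $r=n$.
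\begin{enumerate}[1)]
\item Preset accuracy in preset time is obtained for every $r$ (Theorem \ref{th1}, Corollary \ref{cor1}). As in \cite{mu}, the result is semiglobal and has two tuning parameters.
\begin{itemize}
\item \textbf{Less smoothness:} For $r\geq n-1$ there is no growth condition. For $r<n-1$ the gain and growth restrictions of Assumptions \ref{as1}--\ref{as3} apply. For $r\leq1$ no derivative of the model is used.
\item \textbf{Explicit actuator level:} Limits of order $\epsilon^{1-n/r}$ are sufficient. After saturation, the accuracy returns within the preset time, provided the state lies in the ball used for tuning.
\item \textbf{No differential explosion:} The controller differentiates no feedback function.
\end{itemize}
\item For $r<n$, and limits comparable to an unknown level $U$ above a threshold independent of $\epsilon$, the flexible accuracy is $\max\{\epsilon,O(U^{-r/(n-r)})\}$ (Theorem \ref{th2}).
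\item Each growth exponent is sharp for deterministic controllers that serve a family of plants with common bounds. The relation between input and accuracy has the optimal order (Theorem \ref{th3}). For Lipschitz plants of unrestricted growth, such controllers always exist if and only if $n\leq3$ (Corollary \ref{cor2}).
\end{enumerate}

Several tools are borrowed. The differentiator is of the integral type in \cite{mboup}. The manifold uses the controllability function, or implicit Lyapunov function, method \cite{korobov,polyakov}, with a quadratic form suggested by the parametric Lyapunov equation \cite{zhou}. Nested saturations go back to \cite{teel}, and their analysis through response times follows the idea of \cite{lt}. The counterexample combines the unobserved escape of \cite{mpd} with the test function method of \cite{mp}.

\section{Problem Formulation}

\subsection{Notation}
Write $\R^+=[0,\infty)$, $\bar x_i=(x_1,\dots,x_i)$, $w_+=\max\{w,0\}$, and $\sat(w)=\max\{-1,\min\{1,w\}\}$. The oscillation of a function on an interval $I$ is $\osc_I$.

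Let $\beta=l+\beta'$, with $l\geq0$ an integer and $0<\beta'\leq1$. On a convex set, $\Hs^\beta$ consists of the functions whose derivatives up to order $l$ are bounded and whose derivatives of order $l$ are $\beta'$-H\"older. The norm is the largest of these bounds and H\"older constants. Thus $\Hs^1$ means bounded and Lipschitz. The spaces are closed under products and decrease as $\beta$ increases. Throughout,
\begin{equation}
0<r\leq n,\qquad k=\lceil r\rceil,\qquad d=k-1,\qquad \alpha=r-d\in(0,1].
\end{equation}

\subsection{Smoothing kernel}
Let $\varphi(w)$ be the multiple of $w^{n+1}(1-w)^{n+1}$ with integral one on $[0,1]$. For a window length $\mu>0$, put
\begin{equation}
\K_l[y](t)=\mu^{-l}\int_0^1\varphi^{(l)}(w)\,y(t-\mu w)\,dw,\qquad 0\leq l\leq n.
\label{kernel}
\end{equation}
Then $\K_0$ is an average over $[t-\mu,t]$, and $|\K_l[y](t)|\leq C\mu^{-l}\sup_{[t-\mu,t]}|y|$. For $l<n$ and continuous $y$, one has $\frac{d}{dt}\K_l[y]=\K_{l+1}[y]$. If $y$ is absolutely continuous on the window, then also $\K_{l+1}[y]=\K_l[\dot y]$.

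\subsection{System}
The plant is
\begin{equation}
\begin{aligned}
&\dot x_i=g_i(\bar x_i,t)x_{i+1}+f_i(\bar x_i,t),\qquad i=1,\dots,n,\\
&x_{n+1}=u=\max\{\underline u(t),\min\{\bar u(t),v\}\}.
\end{aligned}
\label{plant}
\end{equation}
Here $v$ is the command, and the limits $\underline u(t)<0<\bar u(t)$ are unknown and measurable. The unknown functions $f_i,g_i$ are continuous in the state and measurable in time. Only $z=x_1-y_d$ is measured. Set $z(t)=z(0)$ for $t<0$.

\begin{assumption}\label{as1}
The reference $y_d$ belongs to $\Hs^r(\R^+)$. For $i<k$ and every $b>0$, $f_i,g_i\in\Hs^{r-i}([-b,b]^i\times\R^+)$. For $k\leq i<n$, $g_i$ depends only on $(\bar x_k,t)$ and is uniformly continuous on every $[-b,b]^k\times\R^+$.
\end{assumption}

\begin{assumption}\label{as2}
For every $b>0$ there is $\gamma(b)$ such that $1/\gamma(b)\leq g_i\leq\gamma(b)$ for all $i$ whenever $\|\bar x_k\|_\infty\leq b$.
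\end{assumption}

\begin{assumption}\label{as3}
For all $b,\theta>0$ there is $K(b,\theta)$ such that, whenever $|x_j|\leq b$ for all state indices $j\leq r+1$,
\begin{equation}
|f_i(\bar x_i,t)|\leq K(b,\theta)+\theta\sum_{r+1<j\leq i}|x_j|^{p_{ij}},\qquad p_{ij}=\frac{i-r}{j-1-r}.
\label{growth}
\end{equation}
\end{assumption}

\begin{assumption}\label{as4}
Every bounded input within the limits produces bounded trajectories.
\end{assumption}

The \emph{bounds} of the problem are $n$, $r$, the functions $\gamma$ and $K$, and upper bounds for the norms and moduli of continuity in Assumption \ref{as1}.

\begin{remark}\label{rem1}
For $r\geq n-1$ the sum in \eqref{growth} is empty, and Assumption \ref{as1} does not restrict the arguments of any $g_i$. In \cite{mu}, the derivatives of $f_i,g_i$ up to order $n-i$ are continuous and bounded for bounded states, and $\prod_i g_i>\underline G>0$. Each $g_i$ then has constant sign and is bounded away from zero for bounded states. Changing signs of $x_2,\dots,x_n$ makes all $g_i$ positive, so Assumptions \ref{as1}--\ref{as3} hold with $r=n$. Assumption \ref{as4} follows from the input-to-state practical stability (ISpS) assumed there. It is used only in Theorem \ref{th1}(ii).
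\end{remark}

\emph{\textbf{Objective:}} Given $\epsilon\in(0,1]$ and $T>0$, obtain $|z|<\epsilon$ within time $T$ when the actuator allows it. When it does not, keep the signals bounded and, for limits of a fixed order of magnitude, bound the error in terms of that magnitude. Table \ref{tab} lists representative cases.

\begin{table}[h]
\centering
\caption{Regularity, admissible growth, and input size.}
\label{tab}
\begin{tabular}{clll}
\toprule
$r$ & Regularity of the drifts & Growth of $f_i$ in $x_j$ & Input\\
\midrule
$n$ & $f_i\in\Hs^{n-i}$ for $i<n$ & arbitrary & $O(1)$\\
$n-1$ & $f_i\in\Hs^{n-1-i}$ for $i<n-1$ & arbitrary & $O(\epsilon^{-1/(n-1)})$\\
$2$ & $f_1$ Lipschitz & $o(|x_j|^{(i-2)/(j-3)})$ for $j\geq4$ & $O(\epsilon^{1-n/2})$\\
$1$ & measurable in $t$ & $o(|x_j|^{(i-1)/(j-2)})$ for $j\geq3$ & $O(\epsilon^{1-n})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm Architecture}
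The design uses $n,r,\epsilon,T$, a large parameter $\lambda\geq1$, and a small parameter $\mu\leq1$. It has four steps:
\begin{enumerate}[{Step} A.]
\item Partial error transformation and differentiator.
\item Flexible manifold design.
\item Manifold constraint control.
\item Calibration to an unknown input level (optional).
\end{enumerate}

\subsection{Partial Error Transformation and Differentiator}
\noindent\emph{\textbf{Step A1: Transform the first $k$ states.}}
Put $G_0=1$ and $F_0=-y_d$. For $1\leq j\leq d$, put
\[
G_j=G_{j-1}g_j,\qquad F_j=(L_jG_{j-1})x_j+G_{j-1}f_j+L_jF_{j-1},
\]
where $L_j=\partial_t+\sum_{i<j}(g_ix_{i+1}+f_i)\partial_{x_i}$. By induction, $G_j,F_j\in\Hs^{r-j}([-b,b]^j\times\R^+)$ for every $b$, and
\begin{equation}
z^{(j-1)}=G_{j-1}(\bar x_{j-1},t)\,x_j+F_{j-1}(\bar x_{j-1},t),\qquad 1\leq j\leq k.
\label{coord}
\end{equation}
This map is triangular. By Assumption \ref{as2}, both it and its inverse take bounded sets to bounded sets, uniformly in $t$. It serves only in the analysis.

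\medskip
\noindent\emph{\textbf{Step A2: Differentiate the averaged error.}}
Although $z^{(k)}$ may not exist, the signals
\begin{equation}
\hz_j=\K_{j-1}[z],\qquad 1\leq j\leq n+1,
\label{diff}
\end{equation}
satisfy $\dot{\hz}_j=\hz_{j+1}$ exactly for $j\leq n$. The feedback uses $\hz_1,\dots,\hz_n$.

\subsection{Flexible Manifold Design}
Put $\rho_0=2^{-k}\epsilon$, $\omega_0=1+18r/T$, and $\Omega(\varrho)=\omega_0(\varrho^{-1/r}+\varrho^{1/r})$. Define
\begin{equation}
\xi_j(\varrho)=\sum_{l=0}^{d-j}\binom{d-j}{l}\frac{\hz_{j+l}}{\varrho\,\Omega(\varrho)^{j+l-1}}\quad(1\leq j\leq d),\qquad
\rho=\min\{\varrho\geq\rho_0:\|\xi(\varrho)\|\leq1\},
\label{rho}
\end{equation}
with the Euclidean norm. The flexible boundary $\rho$ is driven by the error alone and is found from one monotone scalar equation. Writing $\Omega=\Omega(\rho)$, the manifold variable is
\begin{equation}
s_k=\hz_k+\kappa,\qquad \kappa=\sum_{l=0}^{d-1}\binom dl\Omega^{d-l}\hz_{l+1}.
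\label{manifold}
\end{equation}
If $d=0$, then $\rho=\rho_0$ and $\kappa=0$.

\subsection{Manifold Constraint Control}
For $d\leq j\leq n$, define
\begin{equation}
a_j=\lambda^2(4\lambda)^{(n-j)^2},\qquad A_j=a_j\mu^{r-j},\qquad \tau_j=(4\lambda)^{2(n-j)}\mu .
\end{equation}
For $k\leq j\leq n$ these numbers satisfy
\begin{equation}
A_{j-1}=4\lambda\tau_jA_j,\qquad \tau_{j-1}=16\lambda^2\tau_j.
\label{ratios}
\end{equation}
The controller is
\begin{equation}
s_{j+1}=\hz_{j+1}+A_j\sat\Big(\frac{4s_j}{A_{j-1}}\Big)\quad(k\leq j<n),\qquad
v=-A_n\sat\Big(\frac{4s_n}{A_{n-1}}\Big).
\label{control}
\end{equation}
The window is tied to the accuracy by
\begin{equation}
\mu\leq c_\lambda\epsilon^{1/r},\qquad c_\lambda=2^{-k/r}(2a_d)^{-1/\alpha}.
\label{window}
\end{equation}
This condition is equivalent to $A_d\leq\rho_0^{\alpha/r}/2$.

\begin{definition}\label{suff}
The actuator is \textbf{sufficient} on an interval if $|u|\geq\min\{|v|,\lambda^{4/3}\mu^{r-n}\}$ almost everywhere on the part of it where the solution exists.
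\end{definition}
This holds if the actuator does not saturate. It also holds if $\bar u$ and $-\underline u$ are at least $\lambda^{4/3}\mu^{r-n}$.

\subsection{Calibration to an Unknown Input Level}\label{calib}
Let $r<n$. Choose $\bar\mu\leq c_\lambda$ and put $\mu_\epsilon=\min\{\bar\mu,c_\lambda\epsilon^{1/r}\}$. From $t=0$, apply the constant command $v=\lambda^2\mu_\epsilon^{r-n}$ and monitor
\begin{equation}
Q(t)=t^{-r}\int_0^1\varphi^{(n)}(w)\,z(t-tw)\,dw.
\end{equation}
Let $\mu$ be the first $t\in[\mu_\epsilon,\bar\mu]$ with $Q(t)\geq\lambda^{5/3}$, or $\bar\mu$ if there is none. From time $\mu$ on, apply \eqref{diff}--\eqref{control} with this window and with $\epsilon$ replaced by $\epsilon'=\max\{\epsilon,(\mu/c_\lambda)^r\}$.

\section{Manifold Constraint Theorems for Nonsmooth Systems}
The closed loop is a retarded equation of Carath\'eodory type whose right-hand side is bounded on bounded sets. Solutions therefore exist locally and continue while they are bounded \cite[Chapter 2]{hale}. Theorems \ref{th1} and \ref{th2} apply to every maximal solution.

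\subsection{Lemmas}
The first lemma describes the motion near the manifold.

\begin{lemma}\label{lem1}
The boundary $\rho$ is a locally Lipschitz function of $(\hz_1,\dots,\hz_d)$, and
\[
|\hz_j|\leq2^{d-j}\rho\Omega^{j-1}\quad(j\leq d),\qquad |\kappa|\leq d\rho\Omega^d.
\]
On any time interval where $|s_k|\leq\rho_0^{\alpha/r}/2$, the boundary is nonincreasing and equals $\rho_0$ after at most $T/2$. On that interval, $|\hz_k|\leq(d+\frac12)\rho\Omega^d$, and $|\dot\kappa|\leq C\rho\Omega^k$ almost everywhere, where $C$ depends only on $n$.
\end{lemma}

The second bounds the overshoot caused by a delayed response.

\begin{lemma}\label{lem2}
Let $y$ be absolutely continuous on $[t',t'']$, let $c\in\R$, and let $M,m\geq0$ and $\tau>0$. Suppose that $\dot y\leq M$ almost everywhere. Suppose also that $\dot y(t)\leq-m$ for almost every $t\geq t'+\tau$ such that $y\geq c$ on $[t-\tau,t]$. Then, on $[t',t'']$,
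\[
y(t)\leq\max\{c,\ y(t')-m(t-t'-\tau)_+\}+M\tau .
\]
\end{lemma}

The third takes the place of the fully actuated error model. It applies in the region
\begin{equation}
|x_j|\leq b\quad(j\leq k),\qquad |x_j|\leq\lambda A_{j-1}\quad(k<j\leq n),\qquad |u|\leq A_n.
\label{box}
\end{equation}

\begin{lemma}\label{lem3}
Let Assumptions \ref{as1}--\ref{as3} hold. There is $C$, depending only on $b$ and the bounds, and there are $C_\lambda,\mu_0>0$, depending also on $\lambda$, with the following properties. Let $\mu\leq\mu_0$, and let a trajectory satisfy \eqref{box} on an interval $I$ of length at most $\mu$.
\begin{enumerate}[(i)]
\item On $I$, $|f_i|\leq C\mu^{r-i}$ for $i\geq k$. For $j\leq k$, both $\osc_Ix_j$ and $\osc_Iz^{(j-1)}$ are at most $C_\lambda\mu^\alpha$. Moreover,
\begin{equation}
\osc_Iz^{(d)}\leq C\mu^\alpha+C\mu\sup_I|x_{k+1}|.
\label{oscz}
\end{equation}
\item If $I=[t-\mu,t]$, there are numbers $\Gamma_j(t)\in[1/C,C]$ such that
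\begin{align}
|\hz_j(t)-\Gamma_j(t)\K_0[x_j](t)|&\leq C\mu^{r-j+1}\qquad(k<j\leq n),\label{obs}\\
|\hz_{n+1}(t)-\Gamma_{n+1}(t)\K_0[g_nu](t)|&\leq C\mu^{r-n}.\label{io}
\end{align}
\end{enumerate}
\end{lemma}

\textbf{Proof:} The three lemmas are proved in Appendix \ref{appL}.\hfill$\blacksquare$

\subsection{Output Feedback Under Input Constraints}

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $R,T>0$. There are $b$, $\lambda^*$, and a positive function $\mu^*(\lambda)$, depending only on $R$, $T$, and the bounds, with the following property. Let
\[
\lambda\geq\lambda^*,\qquad 0<\epsilon\leq1,\qquad 0<\mu\leq\min\{\mu^*(\lambda),c_\lambda\epsilon^{1/r}\},
\]
and apply \eqref{diff}--\eqref{control} to \eqref{plant}. Then $v$ is continuous, $|v|\leq\lambda^2\mu^{r-n}$, and:
\begin{enumerate}[(i)]
\item Suppose that $\|x(t_0)\|_\infty\leq R$ and that the actuator is sufficient on $[t_0,t_1)$, where $0\leq t_0<t_1\leq\infty$. Whatever happened before $t_0$, the solution exists and satisfies \eqref{box} on $[t_0,t_1)$. The manifold constraint $|s_k|<A_d$ holds on $[t_0+T/2,t_1)$, and
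\[
\rho(t)=\rho_0,\qquad |z(t)|<\epsilon\qquad\text{for }t\in[t_0+T,t_1).
\]
\item If Assumption \ref{as4} also holds, all closed-loop signals are bounded on $\R^+$, whether or not the actuator is sufficient.
\end{enumerate}
In particular, for small $\epsilon$, the choice $\mu=c_\lambda\epsilon^{1/r}$ gives $|v|\leq\lambda^2c_\lambda^{r-n}\epsilon^{1-n/r}$.
\end{theorem}

\textbf{Proof:} Given in Appendix \ref{app1}.\hfill$\blacksquare$

\begin{remark}
For $r=n$, this gives the boundedness, fixed-time accuracy, and recovery of \cite{mu} with a different controller. The manifold constraint here starts after a reaching phase, whereas \cite{mu} uses a shrinking boundary from $t=0$. For $j>r+1$, the bound on $x_j$ grows as $\mu$ decreases.
\end{remark}

\subsection{Flexible Accuracy Under an Unknown Input Level}

\begin{theorem}\label{th2}
Let $r<n$, let Assumptions \ref{as1}--\ref{as3} hold, and let $R,T>0$ and $\Lambda\geq1$. Take $\lambda$ large enough in terms of $R,T,\Lambda$ and the bounds, and take $0<\bar\mu\leq\min\{\mu^*(\lambda),c_\lambda\}$. Suppose that $\|x(0)\|_\infty\leq R$ and that, for an unknown $U\geq\lambda^2\bar\mu^{r-n}$, both $\bar u(t)$ and $-\underline u(t)$ stay in $[U,\Lambda U]$. Then, for every $\epsilon\in(0,1]$, the controller of Section \ref{calib} keeps all signals bounded, and
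\begin{equation}
|z(t)|<\max\Big\{\epsilon,\ c_\lambda^{-r}\big(\lambda^2/U\big)^{r/(n-r)}\Big\},\qquad t\geq T.
\label{flex}
\end{equation}
\end{theorem}

\textbf{Proof:} Given in Appendix \ref{app2}.\hfill$\blacksquare$

\subsection{Sharpness of the Exponents and of the Input Order}
In this subsection, a \emph{controller} is any deterministic causal map from continuous errors $z$ to measurable inputs $u$, with $|u|\leq U$ for some finite $U$. It includes the actuator, and $U$ may be arbitrarily large. It is assumed to be well posed, in the sense that closed-loop solutions with the plants below extend to $\R^+$. Fix a smooth $\psi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

\begin{theorem}\label{th3}
\begin{enumerate}[(i)]
\item Let $r+1<j\leq i\leq n$ and $p>p_{ij}$. There is $K_0$, depending only on $r,i,j,p$, with the following property. For every controller and all $T,E>0$, there are $M>0$, $\sigma\in\{-1,1\}$, $T_1\geq T$, and a reference with $\|y_d\|_{\Hs^r}\leq K_0$ such that the ISpS plant
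\begin{equation}
\begin{aligned}
&\dot x_l=x_{l+1}-\chi(t)x_l\qquad(l\neq i),\\
&\dot x_i=x_{i+1}-\chi(t)x_i+\sigma\big(1+\min\{|x_j|,M\}^p\big),
\end{aligned}
\label{bad}
\end{equation}
with $\chi(t)=1-\psi_0(t-T_1)$ and $x(0)=0$, has a closed-loop solution with $|z(T_1)|>E$. If $r>1$, the reference can be replaced by zero and a disturbance of $\Hs^{r-1}$ norm at most $K_0$ in the first equation.
\item Let $r<n$ and $U\geq1/4$. For the plant $\dot x_l=x_{l+1}-x_l$, $1\leq l\leq n$, there is a reference with $\|y_d\|_{\Hs^r}\leq2$ such that every measurable input with $|u|\leq U$ gives
\[
\limsup_{t\to\infty}|z(t)|\geq\tfrac14(4U)^{-r/(n-r)}.
\]
\end{enumerate}
\end{theorem}

\textbf{Proof:} Given in Appendix \ref{app3}.\hfill$\blacksquare$

\begin{remark}
The plants \eqref{bad} satisfy Assumptions \ref{as1} and \ref{as2} with bounds independent of $M,\sigma,T_1$. For $0<p<p_{ij}$ the same is true of Assumption \ref{as3}, so Theorem \ref{th1} gives one controller for the whole family. For $p>p_{ij}$ there is none. The plant in (ii) satisfies all four assumptions, so the powers of $\epsilon$ and $U$ in Theorems \ref{th1} and \ref{th2} are optimal.
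\end{remark}

\begin{remark}
The exponent has a scaling interpretation. A motion of $x_j$ with amplitude $\mu^{r-j+1}$ and time scale $\mu$ moves the output by about $\mu^r$, which an $\Hs^r$ signal can mask. At this scale $\dot x_i$ has size $\mu^{r-i}=(\mu^{r-j+1})^{p_{ij}}$. As $r\to0$, $p_{nn}$ tends to the exponent $n/(n-1)$ of \cite{mpd}. As $r\uparrow n-1$, it tends to infinity.
\end{remark}

\section{Systems Without Growth Conditions}

\subsection{High-order Systems}
For $r>n-1$, Assumptions \ref{as2} and \ref{as3} concern bounded sets of states only. At $r=n-1$, Assumption \ref{as2} still asks for an upper bound on $g_n$ that is uniform in $x_n$. A shorter window removes this requirement. One full derivative can thus be dropped from the hypotheses of \cite{mu} with no restriction on growth.

\begin{corollary}\label{cor1}
Let $r=n-1\geq1$. Replace the upper bound on $g_n$ in Assumption \ref{as2} by a bound on each $[-b,b]^n\times\R^+$. Then Theorem \ref{th1} remains true if \eqref{kernel} uses the window $\mu^2$ and the other formulas are unchanged.
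\end{corollary}

\textbf{Proof:} We replace Steps 1--3 of Appendix \ref{app1} and keep its notation, now with $t_*=t_0+\mu^2$. Here $k=n-1$, $A_k=4\lambda^3$, and $\tau_k=16\lambda^2\mu$.

In the region \eqref{box}, $|\dot x_n|\leq C_\lambda/\mu$. For small $\mu$, $x_n$ therefore moves by at most $1$ over a window. On $[t_0,t_*]$ all states are at most $R+1$ in modulus. The proofs of Lemma \ref{lem3}(i) and of \eqref{obs} for $j=n$ do not involve $g_n$. With the shorter window they give
\[
|\hz_n-\Gamma_nx_n|\leq C_0,\qquad 1/C_0\leq\Gamma_n\leq C_0\qquad\text{on }J,
\]
where $C_0\geq1$ is independent of $\lambda$ and $\mu$.

Since $|f_n|\leq C_\lambda$, for small $\mu$ the inequality $\pm s_n\geq A_k/4$ implies $\pm\dot x_n\leq-m$, where $m=\lambda^{4/3}/(2\gamma(b)\mu)$. For large $\lambda$, $\pm x_n\geq2C_0A_k$ implies $\pm s_n\geq A_k/4$. Hence $|x_n|\leq2C_0A_k$, which is \eqref{fast}, and $|\hz_n|\leq\lambda A_k$.

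Suppose that $s_k\geq A_d/4$ on $[t-\tau_k,t]\subset J$. There $s_n=\hz_n+A_k$, so $x_n\geq-A_k/(2C_0)$ implies $s_n\geq A_k/4$ and thus $\dot x_n\leq-m$. For large $\lambda$,
\[
m\tau_k=8\lambda^{10/3}/\gamma(b)\geq3C_0A_k .
\]
It follows that $x_n(t)\leq-A_k/(2C_0)$ and $\hz_n(t)\leq-A_k/(2C_0^2)+C_0\leq-A_k/\lambda$. The other sign is symmetric, so $(P_k)$ holds. Steps 4--6 apply without further change, since the window is at most $\mu$.\hfill$\blacksquare$

\subsection{Lipschitz Systems}

\begin{corollary}\label{cor2}
Consider the plants \eqref{plant} with $\prod_ig_i\geq\underline G>0$ and given bounds on the $\Hs^1([-b,b]^i\times\R^+)$ norms of $f_i,g_i$ for each $b$. Let the references have a given $\Hs^2$ bound.
\begin{enumerate}[(i)]
\item If $n\leq3$, then for all $R,T,\epsilon$ one controller gives the conclusions of Theorem \ref{th1}, with $r=\min\{n,2\}$, for the whole family.
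\item If $n\geq4$, the bounds can be chosen so that no controller guarantees any preset accuracy after any preset time. This is so even for ISpS plants with $x(0)=0$ and $y_d=0$.
\end{enumerate}
\end{corollary}

\textbf{Proof:} For (i), normalize the signs as in Remark \ref{rem1}. If $n\leq2$, apply Theorem \ref{th1}. If $n=3$, apply Corollary \ref{cor1}; the lower bound $g_3\geq\underline G/(g_1g_2)$ is uniform in $x_3$. For (ii), apply Theorem \ref{th3}(i) with $r=2$, $i=j=n$, and $p=3>(n-2)/(n-3)$. The $\Hs^1$ norms in \eqref{bad} have bounds independent of $M,\sigma,T_1$.\hfill$\blacksquare$

\section{Conclusion}

\subsection{Characteristics of the Method}
\begin{enumerate}[(i)]
\item The smoothness required in \cite{mu} can be lowered from $r=n$ to $r=n-1$ without a growth condition. For deterministic controllers chosen from bounds, it cannot be lowered further without one.
\item Below $n-1$, preset accuracy remains attainable under Assumptions \ref{as1}--\ref{as3}. The exponents $p_{ij}$ and the input order $\epsilon^{1-n/r}$ are sharp.
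\item The feedback consists of $n$ moving averages, one scalar equation, and $n-k+1$ saturations.
\end{enumerate}

\subsection{Extensions of the Method}
\begin{enumerate}[(i)]
\item Growth exactly of order $|x_j|^{p_{ij}}$ with a large coefficient is not settled. Nor is it shown that the restrictions on the gains for $r<n-1$ are necessary.
\item The constants were chosen for a short proof and grow rapidly with $n$. Practical tuning and a numerical study remain to be done.
\end{enumerate}

\appendix
\section{Proofs of the Lemmas}\label{appL}

\subsection{Proof of Lemma \ref{lem1}}
If $d=0$, then $\alpha=r$ and the claims are immediate. Let $d\geq1$. For $\varrho>0$, put $\eta_j=\hz_j/(\varrho\Omega(\varrho)^{j-1})$, $j\leq k$. For a polynomial $P=\sum_{l\leq d}P_lX^l$, write $\langle P\rangle=\sum_lP_l\eta_{l+1}$. Then $\xi_j=\langle B_j\rangle$ with $B_j=X^{j-1}(1+X)^{d-j}$. Expanding $X^{j-1}((1+X)-X)^{d-j}$ gives
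\begin{equation}
\eta_j=\sum_{l=0}^{d-j}(-1)^l\binom{d-j}{l}\xi_{j+l},\qquad |\eta_j|\leq2^{d-j}\|\xi\|\qquad(j\leq d).
\label{eta}
\end{equation}

\emph{Dependence on $\varrho$.} Let $\iota=\varrho\Omega'(\varrho)/\Omega(\varrho)$, so that $|\iota|\leq1/r$. Since $XB_j'=(j-1)B_j+(d-j)B_{j+1}$,
\[
-\varrho\,\partial_\varrho\xi_j=\xi_j+\iota\big((j-1)\xi_j+(d-j)\xi_{j+1}\big),
\]
where the last term is absent for $j=d$. The inequality $2|\xi_j\xi_{j+1}|\leq\xi_j^2+\xi_{j+1}^2$ gives
\[
\Big|\sum_j\xi_j\big((j-1)\xi_j+(d-j)\xi_{j+1}\big)\Big|\leq(d-\tfrac12)\|\xi\|^2 .
\]
As $r>d$, it follows that
\begin{equation}
\|\xi\|^2/r\leq-\varrho\,\partial_\varrho\|\xi\|^2\leq4\|\xi\|^2.
\label{mono}
\end{equation}
If $(\hz_1,\dots,\hz_d)\neq0$, then $\|\xi(\varrho)\|$ decreases strictly from $\infty$ to $0$. The root of $\|\xi\|=1$ is smooth in these variables by the implicit function theorem, and $\rho$ is the larger of this root and $\rho_0$. Near the origin, $\rho=\rho_0$. Thus $\rho$ is locally Lipschitz, and \eqref{eta} gives the bounds on $\hz_1,\dots,\hz_d$.

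\emph{Dependence on time.} Put $\pi_j=\langle X^j(1+X)^{d-j}\rangle$ for $0\leq j\leq d$, and $S=\sum_j\xi_j$. Then $\pi_{j-1}=\pi_j+\xi_j$. At $\varrho=\rho$ we have $\pi_0=s_k/(\rho\Omega^d)$ and $\pi_d=\eta_k$. Hence $\kappa=\rho\Omega^dS$, and $|S|\leq d$. With $\varrho$ frozen, $\partial_t\xi_j=\Omega\pi_j=\Omega(\pi_0-\xi_1-\dots-\xi_j)$. Therefore
\begin{equation}
\partial_t\|\xi\|^2=\Omega\big(2\pi_0S-S^2-\|\xi\|^2\big)\leq\Omega\big(\pi_0^2-\|\xi\|^2\big).
\label{decay}
\end{equation}

Now let $|s_k|\leq\rho_0^{\alpha/r}/2$. Since $\rho\Omega^d\geq\rho^{\alpha/r}\geq\rho_0^{\alpha/r}$, we have $|\pi_0|\leq1/2$. This gives the bound on $\hz_k$. Where $\rho>\rho_0$, differentiate $\|\xi(\rho)\|^2=1$ and use \eqref{mono} and \eqref{decay} to obtain
\[
-C\Omega\leq\dot\rho/\rho\leq-3\Omega/16 .
\]
On the set where $\rho=\rho_0$, $\dot\rho=0$ almost everywhere. So $\rho$ is nonincreasing. While $\rho>\rho_0$,
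\[
\frac{d}{dt}\arctan\rho^{1/r}\leq-\frac{3\omega_0}{16r},
\]
and this can last at most $8\pi r/(3\omega_0)<T/2$. Finally, $|\dot\Omega|\leq C\Omega^2$, so differentiating \eqref{manifold} gives $|\dot\kappa|\leq C\rho\Omega^k$.

\subsection{Proof of Lemma \ref{lem2}}
Suppose that $y(t)>c$. Let $w\in[t',t]$ be the smallest time such that $y>c$ on $(w,t]$. Either $w=t'$ or $y(w)=c$. On $[w,t]$, the derivative is at most $M$ before $w+\tau$ and at most $-m$ afterwards. Hence $y(t)\leq y(w)+M\tau-m(t-w-\tau)_+$, which proves the claim.

\subsection{Proof of Lemma \ref{lem3}}
(i) Assumption \ref{as3} gives $|f_k|\leq C\leq C\mu^{r-k}$. Let $i>k$, so that $i>r$. The states with $j\leq r+1$ are bounded by $b'=\max\{b,\lambda a_k\}$. Indeed, $j=k+1$ is among them only if $r=k$, and then $A_k=a_k$. For $r+1<j\leq i$, \eqref{box} gives $|x_j|^{p_{ij}}\leq C_\lambda\mu^{r-i}$. Choose $\theta=1/(nC_\lambda)$, and then $\mu_0$ so small that $K(b',\theta)\leq\mu^{r-i}$. This yields $|f_i|\leq2\mu^{r-i}$.

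The states $x_1,\dots,x_d$ have derivatives bounded by $C$. By \eqref{coord}, so do the $z^{(j-1)}$ with $j\leq d$. Along the trajectory, $G_d$ and $F_d$ therefore oscillate on $I$ by at most $C\mu^\alpha$. For $t,w\in I$, with coefficients evaluated along the trajectory,
\begin{equation}
z^{(d)}(w)=G_d(t)x_k(w)+F_d(t)+O(\mu^\alpha).
\label{freeze}
\end{equation}
The constants in $O(\cdot)$, here and below, are independent of $\lambda$. Also,
\[
\osc_Ix_k\leq C\mu\big(1+\sup_I|x_{k+1}|\big)\leq C_\lambda\mu^\alpha .
\]
This proves (i).

(ii) For $k\leq i<n$, the arguments of $g_i$ vary on $I$ by at most $C_\lambda\mu^\alpha$, and $|x_{i+1}|\leq\lambda a_i\mu^{r-i}$. By uniform continuity, a smaller $\mu_0$ ensures $|g_i(w)-g_i(t)|\,|x_{i+1}(w)|\leq\mu^{r-i}$ on $I$. Hence, for $k\leq i<n$ and $i<j\leq n+1$,
\begin{equation}
\K_{j-i}[x_i](t)=\K_{j-i-1}[\dot x_i](t)=g_i(t)\K_{j-i-1}[x_{i+1}](t)+O(\mu^{r-j+1}).
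\label{climb}
\end{equation}
For $j>k$, the operator $\K_{j-k}$ annihilates constants. So \eqref{freeze} gives
\[
\hz_j(t)=\K_{j-k}[z^{(d)}](t)=G_d(t)\K_{j-k}[x_k](t)+O(\mu^{r-j+1}).
\]
Repeated use of \eqref{climb} proves \eqref{obs} with $\Gamma_j=g_1(t)\cdots g_{j-1}(t)$. For $j=n+1$, the last step is $\K_1[x_n]=\K_0[g_nu]+O(\mu^{r-n})$. This proves \eqref{io} with $\Gamma_{n+1}=g_1(t)\cdots g_{n-1}(t)$.

\section{Proof of Theorem \ref{th1}}\label{app1}
By Lemma \ref{lem1} and \eqref{control}, $v$ is continuous and $|u|\leq|v|\leq A_n$. Under Assumption \ref{as4} the state is bounded, and then so are $\hz_j$, $\rho$, and $s_j$. This proves (ii). It remains to prove (i).

\medskip
\noindent\emph{\textbf{Choice of constants.}}
Choose the following numbers in order.
\begin{itemize}
\item $R_1$ is such that $\|x\|_\infty\leq R$ implies $|z^{(j-1)}|\leq R_1-1$ for $j\leq k$ in \eqref{coord}.
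\item $\bar\rho\geq1$ is such that $|\hz_j|\leq R_1+1$ for all $j\leq d$ implies $\rho\leq\bar\rho$, for every $\rho_0\leq1$. It exists because $\Omega\geq1$.
\item $R_2\geq R_1+1$ bounds $2^k\varrho\Omega(\varrho)^l$ for $0<\varrho\leq\bar\rho$ and $0\leq l\leq d$. It exists because $d<r$.
\item $b\geq R+2$ is such that $|z^{(j-1)}|\leq R_2+1$ for all $j\leq k$ implies $\|\bar x_k\|_\infty\leq b-1$ in \eqref{coord}.
\end{itemize}
None of them depends on $\lambda,\mu,\epsilon$. Below, $C$ depends only on $R,T$ and the bounds. We first take $\lambda$ large compared with finitely many such constants. We then take $\mu$ small in terms of $\lambda$, so that Lemma \ref{lem3} applies, $C_\lambda\mu^\alpha\leq1$, and
\begin{equation}
\mu\leq T/4,\qquad \tau_k+2R_2/\lambda\leq\min\{T/4,\ 1/(2R_2)\}.
\label{small}
\end{equation}

The state inequalities in \eqref{box} are strict at $t_0$. Let $[t_0,t_b)$ be the largest subinterval of $[t_0,t_1)$ on which the solution exists and satisfies \eqref{box}. Put $t_*=t_0+\mu$ and $J=[t_*,t_b)$, which may be empty. All estimates are made before $t_b$. Steps 1--5 improve the state bounds, and this will force $t_b=t_1$.

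\medskip
\noindent\emph{\textbf{Step 1: The first window.}}
This step uses nothing about the input except $|u|\leq A_n$. On $[t_0,t_*]$, Lemma \ref{lem3}(i) gives $\|\bar x_k\|_\infty\leq R+1\leq b-1$. For $k<j\leq n$,
\[
\sup|x_j|\leq R+C\mu\big(\sup|x_{j+1}|+\mu^{r-j}\big),\qquad \mu^{r-j+1}\geq1 .
\]
Downward induction from $|u|\leq\lambda^2\mu^{r-n}$ gives $|x_j|\leq C\lambda^2\mu^{r-j+1}$. Since $a_{j-1}\geq4\lambda^3$, for large $\lambda$ we obtain from \eqref{obs}
\begin{equation}
|x_j|\leq A_{j-1}\ \text{ on }[t_0,t_*],\qquad |\hz_j(t_*)|\leq A_{j-1}\qquad(k<j\leq n).
\label{start}
\end{equation}

\medskip
\noindent\emph{\textbf{Step 2: Response of the saturation layers.}}
We prove the following statement for $j=n,n-1,\dots,k$.
\begin{quote}
$(P_j)$ On $J$, $|\hz_{j+1}|\leq\lambda A_j$. If $[t-\tau_j,t]\subset J$ and $\pm s_j\geq A_{j-1}/4$ on this interval, then $\pm\hz_{j+1}(t)\leq-A_j/\lambda$.
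\end{quote}
The two signs are symmetric, so we treat the upper one.

By \eqref{io}, $|\hz_{n+1}|\leq CA_n\leq\lambda A_n$. If $s_n\geq A_{n-1}/4$ on $[t-\mu,t]$, then $v=-A_n$ there, and sufficiency gives $u\leq-\lambda^{4/3}\mu^{r-n}$. As $\varphi\geq0$,
\[
\hz_{n+1}(t)\leq\big(C-\lambda^{4/3}/C\big)\mu^{r-n}\leq-\lambda\mu^{r-n}=-A_n/\lambda .
\]
This is $(P_n)$.

Assume $(P_j)$ with $j>k$. By \eqref{control}, $\hz_j\geq5A_{j-1}/4$ implies $s_j\geq A_{j-1}/4$. Apply Lemma \ref{lem2} to $\pm\hz_j$ with $c=5A_{j-1}/4$, $M=\lambda A_j$, $m=0$, and $\tau=\tau_j$. By \eqref{ratios}, $M\tau=A_{j-1}/4$. With \eqref{start}, this gives
\begin{equation}
|\hz_j|\leq\tfrac32A_{j-1}\leq\lambda A_{j-1}\qquad\text{on }J.
\label{hatbound}
\end{equation}

Suppose next that $s_{j-1}\geq A_{j-2}/4$ on $[t-\tau_{j-1},t]\subset J$. On this interval, $s_j=\hz_j+A_{j-1}\leq5A_{j-1}/2$ and $\dot s_j=\hz_{j+1}$. Apply Lemma \ref{lem2} to $s_j$ with $c=A_{j-1}/4$, $m=A_j/\lambda$, and the same $M,\tau$. By \eqref{ratios},
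\[
m(\tau_{j-1}-\tau_j)=\frac{16\lambda^2-1}{4\lambda^2}A_{j-1}\geq3A_{j-1}.
\]
Thus $s_j(t)\leq A_{j-1}/2$, and $\hz_j(t)\leq-A_{j-1}/2\leq-A_{j-1}/\lambda$. This proves $(P_{j-1})$.

\medskip
\noindent\emph{\textbf{Step 3: The last $n-k$ states.}}
Let $t\in J$ and $k<j\leq n$. By \eqref{obs} and \eqref{hatbound}, $|\K_0[x_j](t)|\leq CA_{j-1}$. By \eqref{box}, Lemma \ref{lem3}(i), and \eqref{ratios},
\[
\osc_{[t-\mu,t]}x_j\leq C\mu(\lambda A_j+\mu^{r-j})\leq CA_{j-1}.
\]
Together with \eqref{start}, this gives
\begin{equation}
|x_j|\leq CA_{j-1}\leq\tfrac12\lambda A_{j-1}\qquad\text{on }[t_0,t_b),\quad k<j\leq n.
\label{fast}
\end{equation}

\medskip
\noindent\emph{\textbf{Step 4: Reaching the manifold.}}
For $j\leq k$ we have $\hz_j=\K_0[z^{(j-1)}]$ on $J$. Lemma \ref{lem3}(i) therefore gives
\begin{equation}
|\hz_j(t_*)|\leq R_1,\qquad |\hz_j-z^{(j-1)}|\leq1\ \text{ on }J\qquad(j\leq k).
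\label{slow}
\end{equation}
If $|s_k(t_*)|\leq A_d/4$, put $t_r=t_*$. Otherwise assume, by symmetry, that $s_k(t_*)>A_d/4$. Consider the maximal subinterval of $J$ starting at $t_*$ on which $s_k>A_d/4$ and $|\hz_j|<R_1+1$ for all $j\leq d$. There $\rho\leq\bar\rho$, so $|\kappa|\leq R_2$. With $(P_k)$, we get
\[
-R_2\leq\hz_k(t)\leq R_1+\frac{A_d}4-\frac{A_k}{\lambda}(t-t_*-\tau_k)_+ .
\]
Now $A_d\leq1/2$ and $A_k\geq\lambda^2$. Hence $|\hz_k|\leq R_2$, and the subinterval has length at most $\tau_k+2R_2/\lambda$. Each $\hz_j$ with $j\leq d$ has speed at most $R_2$, so by \eqref{small} it moves by at most $1/2$.

The subinterval therefore ends either at $t_b$ or at a time $t_r$ with $s_k(t_r)=A_d/4$. In both cases it ends no later than $t_0+T/2$. Whenever $t_r$ is defined, $\rho(t_r)\leq\bar\rho$.

\medskip
\noindent\emph{\textbf{Step 5: Invariance of the constraint.}}
After $t_r$, and for as long as $|s_k|\leq A_d$, Lemma \ref{lem1} applies by \eqref{window}. Thus $\rho_0\leq\rho\leq\bar\rho$. Since $\rho_0^{1/r}\geq\mu$, $\alpha\leq1$, and $A_k\geq\lambda^2\mu^{\alpha-1}$,
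\[
|\dot\kappa|\leq C\rho\Omega^k\leq C\big(\rho_0^{(\alpha-1)/r}+1\big)\leq C\mu^{\alpha-1}\leq A_k/\lambda .
\]
We have $\dot s_k=\hz_{k+1}+\dot\kappa$. By $(P_k)$, Lemma \ref{lem2} applies to $\pm s_k$ with $c=A_d/4$, $M=2\lambda A_k$, $m=0$, and $\tau=\tau_k$. It gives $|s_k|\leq3A_d/4$. By continuity, this bound holds on all of $[t_r,t_b)$.

Lemma \ref{lem1} and Step 4 now give $|\hz_j|\leq R_2$ on $J$ for $j\leq k$. By \eqref{slow}, the choice of $b$, and Step 1, $\|\bar x_k\|_\infty\leq b-1$ on $[t_0,t_b)$. Together with \eqref{fast}, this shows that $t_b=t_1$. The manifold constraint holds from $t_0+T/2$ on. By Lemma \ref{lem1}, $\rho=\rho_0$ from $t_0+T$ on.

\medskip
\noindent\emph{\textbf{Step 6: Accuracy of the true error.}}
Let $t\in[t_0+T,t_1)$. From \eqref{window}, $\rho_0^{1/r}\geq(2a_d)^{1/\alpha}\mu$. Since $\alpha\leq\min\{r,1\}$ and $a_d\geq4\lambda a_k$,
\begin{equation}
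a_k\mu^r\leq\rho_0/\lambda,\qquad \mu\Omega(\rho_0)\leq\omega_0/\lambda .
\label{margins}
\end{equation}
Let $P$ be the Taylor polynomial of $z$ of degree $d$ at $t$. We have $|x_{k+1}|\leq CA_k$, by \eqref{fast} if $k<n$ and by $|u|\leq A_n$ if $k=n$. So \eqref{oscz} gives $|z-P|\leq Ca_k\mu^r$ on $[t-\mu,t]$.

On polynomials of degree at most $d$, $\K_0$ acts as a polynomial in the nilpotent operator $\mu\frac{d}{dt}$ with constant term $1$. Its inverse has the same form. Hence $P=\sum_{l=0}^de_l\mu^l\K_l[P]$, where $e_0=1$ and the $e_l$ depend only on $\varphi$. Evaluate this identity at $t$, and use Lemma \ref{lem1} and \eqref{margins}:
\[
|z(t)|\leq|\hz_1(t)|+C\sum_{l=1}^d\mu^l|\hz_{l+1}(t)|+Ca_k\mu^r
\leq2^{d-1}\rho_0+\frac{C\rho_0}{\lambda}<2^k\rho_0=\epsilon .
\]

\section{Proof of Theorem \ref{th2}}\label{app2}
Put $V=\min\{\Lambda U,\lambda^2\mu_\epsilon^{r-n}\}$. During the test, $V/\Lambda\leq u\leq V$. Define
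\[
\mu^\sharp=(\lambda^2/V)^{1/(n-r)}=\max\big\{\mu_\epsilon,\ (\lambda^2/(\Lambda U))^{1/(n-r)}\big\}\in[\mu_\epsilon,\bar\mu].
\]
For the analysis, continue the test up to time $\mu^\sharp$ even if it stops earlier. For each $t\in[\mu_\epsilon,\mu^\sharp]$ we have $|u|\leq\lambda^2t^{r-n}$ on $[0,t]$. Step 1 of Appendix \ref{app1}, with the window $t$, then shows that the solution exists and satisfies \eqref{box} on $[0,t]$. For this window, $Q(t)=t^{n-r}\hz_{n+1}(t)$. Hence \eqref{io} gives
\[
\frac{Vt^{n-r}}{C\Lambda}-C\leq Q(t)\leq CVt^{n-r}+C .
\]

At $t=\mu^\sharp$ the left side equals $\lambda^2/(C\Lambda)-C$, which exceeds $\lambda^{5/3}$ for large $\lambda$. So the test stops at some $\mu\leq\mu^\sharp$ with $Q(\mu)\geq\lambda^{5/3}$. For large $\lambda$, the right side then gives
\[
U\geq\frac V\Lambda\geq\frac{\lambda^{5/3}-C}{C\Lambda}\,\mu^{r-n}\geq\lambda^{4/3}\mu^{r-n}.
\]
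Thus the actuator is sufficient from time $\mu$ on.

On the first window $[0,\mu]$, the proof of Theorem \ref{th1}(i) needs only $|u|\leq A_n$, and this holds because $\mu\leq\mu^\sharp$. Also $\epsilon'\leq1$ and $\mu\leq c_\lambda(\epsilon')^{1/r}$. That proof therefore gives boundedness and $|z(t)|<\epsilon'$ for $t\geq T$. Finally, $\mu\leq\mu^\sharp$ and $\mu_\epsilon\leq c_\lambda\epsilon^{1/r}$ show that $\epsilon'$ is at most the right side of \eqref{flex}.

\section{Proof of Theorem \ref{th3}}\label{app3}

\noindent\emph{\textbf{Proof of (i).}}
Put $m=i-j+1$, $\nu=m/(p-1)$, and $e=j-k\geq1$. The condition $p>p_{ij}$ is equivalent to
\begin{equation}
0<\nu<j-1-r=e-\alpha .
\label{nu}
\end{equation}
In this proof $C$ depends only on $r,i,j,p$ and $\psi_0$. In particular, it does not depend on the controller.

\medskip
\noindent\emph{Step 1: One of two plants escapes.}
Let $u^0$ be the response of the controller to $z\equiv0$. Solve \eqref{bad} from $x(0)=0$ with $u=u^0$, $\chi=0$, $M=\infty$, and $\sigma=\pm1$. Call the $j$th components $q_\pm$, and let $T^*$ be the smaller of the two maximal existence times. The signal $x_{i+1}$ is the same for both signs. So $\Delta=q_+-q_-$ has zero initial data, and
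\[
\Delta^{(m)}=W:=2+|q_+|^p+|q_-|^p,\qquad |\Delta|\leq2W^{1/p}.
\]

For $0\leq t<t+h<T^*$, let $\psi(w)=\psi_0((w-t)/h)^{N_0}$, with a fixed integer $N_0\geq\nu p$. Then $\psi^{(m)}$ is supported in $[t,t+h]$, and $|\psi^{(m)}|\leq Ch^{-m}\psi^{1/p}$. Integration by parts and H\"older's inequality give
\[
\int_0^{t+h}W\psi=\Big|\int_t^{t+h}\Delta\,\psi^{(m)}\Big|\leq Ch^{1-1/p-m}\Big(\int_0^{t+h}W\psi\Big)^{1/p}.
\]
Hence $\int_0^tW\leq Ch^{1-\nu p}$. Taking $t=h$ and using $W\geq2$ shows that $T^*\leq C$. Letting $h\uparrow T^*-t$ and applying H\"older's inequality again, we obtain
\begin{equation}
\int_I|q_\pm|\leq C\delta^{1-\nu}\qquad\text{for intervals }I\subset[0,T^*-\delta]\text{ with }|I|\leq\delta .
\label{local}
\end{equation}
Let $\sigma$ be a sign whose solution $x$ has maximal existence time $T^*$.

\medskip
\noindent\emph{Step 2: The output stays bounded in $\Hs^r$.}
We claim that
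\begin{equation}
\int_I|x_{k+1}|\leq C|I|^\alpha\qquad\text{for every interval }I\subset[0,T^*).
\label{holder}
\end{equation}
If $e=1$, then $x_{k+1}=q_\sigma$, and $1-\nu>\alpha$ by \eqref{nu}. Apply \eqref{local} with $\delta=|I|$ to $I\cap[0,T^*-|I|]$. Cover the rest of $I$ by the intervals $[T^*-2\delta,T^*-\delta]$ with $\delta=2^{-l}|I|$, $l\geq1$. The total is at most $C|I|^{1-\nu}\leq C|I|^\alpha$.

If $e\geq2$, then $x_{k+1}$ is the $(e-1)$-fold integral of $q_\sigma$. Cover $[0,t]$ by the intervals $[T^*-2\delta_l,T^*-\delta_l]$ with $\delta_l=2^l(T^*-t)\leq T^*$, $l\geq0$. By \eqref{local} and \eqref{nu},
\[
|x_{k+1}(t)|\leq\int_0^t(T^*-w)^{e-2}|q_\sigma(w)|\,dw
\leq C\sum_l\delta_l^{\alpha-1}\delta_l^{e-\alpha-\nu}\leq C(T^*-t)^{\alpha-1}.
\]
Integration proves \eqref{holder} in this case too.

Thus $x_1^{(d)}=x_k$ is $\alpha$-H\"older on $[0,T^*)$ with constant $C$. As $x(0)=0$ and $T^*\leq C$, the $\Hs^r([0,T^*))$ norm of $x_1$ is at most $C$.

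For $t'\in(0,T^*)$, let $y_d=x_1$ on $[0,t']$. After $t'$, let $y_d$ be the Taylor polynomial of $x_1$ of degree $d$ at $t'$, multiplied by $\psi_0(t-t')$. Then $\|y_d\|_{\Hs^r}\leq K_0$, with $K_0$ independent of $t'$ and of the controller. Also, $y_d=0$ after $t'+1$.

\medskip
\noindent\emph{Step 3: The error becomes large.}
We treat $\sigma=1$; for $\sigma=-1$, apply the same argument to $-x$. Put $T_1=\max\{T,T^*+1\}$, so that $\chi=0$ on $[0,T_1]$. There is $B$ such that $|x_{i+1}|\leq B$ on $[0,T_1]$ for every input with $|u|\leq U$.

On $[0,T^*)$ we have $\dot x_i\geq-B$. By successive integration, $x_i,\dots,x_1$ and their derivatives are bounded below. Each of these states therefore has a limit in $(-\infty,\infty]$ at $T^*$. The state $x_j$ is unbounded, since otherwise the solution would continue. Then $x_{j+1},\dots,x_i$ are unbounded too. Hence $x_j,\dots,x_i\to+\infty$.

Given $N>0$ with $N^p\geq B$, choose $t'<T^*$ at which $x_j,\dots,x_i$ all exceed $N$. Put $M=\max_{[0,t']}|x_j|$, and take the reference from Step 2. On $[0,t']$ the truncation is inactive and $z=0$. By causality, $x$ is a closed-loop solution of \eqref{bad} there. Continue it in closed loop.

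On $[t',T_1]$, as long as $x_j\geq N$, we have $\dot x_i\geq1+N^p-B>0$. So $x_j,\dots,x_i$ keep increasing, and $x_j>N$ on the whole interval. Since $T_1-t'\geq1$, Taylor's formula gives
\[
z(T_1)=x_1(T_1)\geq\frac{N}{(j-1)!}-C' .
\]
Here $C'$ depends on $T_1$ and on the lower bounds found above for $x_1,\dots,x_{j-1}$, but not on $N$. A large $N$ gives $z(T_1)>E$.

The plant is ISpS because its nonlinearity is bounded and its linear part is constant and Hurwitz after $T_1+1$. If $r>1$, use $x_1-y_d$ as the first state. Since $\chi y_d\equiv0$ and $j\geq2$, this only adds $-\dot y_d$ to the first equation, and the new reference is zero.

\medskip
\noindent\emph{\textbf{Proof of (ii).}}
Put $\omega=(4U)^{1/(n-r)}\geq1$ and $y_d=\omega^{-r}\sin\omega t$. Its derivatives up to order $d$ are bounded by $1$. The H\"older constant of the last one is at most $2$, because $\omega^{-\alpha}\min\{2,\omega h\}\leq2h^\alpha$.

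Write $[y]_L=L^{-1}\int_0^Ly(t)\exp(-\mathrm{i}\omega t)\,dt$. The state is bounded, so integration by parts gives $(1+\mathrm{i}\omega)[x_l]_L=[x_{l+1}]_L+o(1)$ as $L\to\infty$. Hence $\limsup_L|[x_1]_L|\leq U\omega^{-n}=\omega^{-r}/4$, whereas $|[y_d]_L|\to\omega^{-r}/2$. Therefore
\[
\limsup_{t\to\infty}|z(t)|\geq\limsup_{L\to\infty}|[z]_L|\geq\tfrac14\omega^{-r}=\tfrac14(4U)^{-r/(n-r)}.
\]

\end{document}
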